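# A SHORT PROOF OF TWO-POINT MINIMAXITY ON SMALL INTERVALS UNDER LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

Bader and Bischoff (2003) stated, for a large class of strictly convex and possibly asymmetric losses, that a prior on the two endpoints of a sufficiently short parameter interval is least favorable and that its Bayes estimator is minimax. We give a short proof under their assumptions together with continuity of the densities in the parameter. Their argument uses this continuity tacitly, and without it the statement is false. Our proof rests on one elementary inequality, by which the risk function of every estimator lies below its chord. Besides continuity, the densities need only a uniformly bounded logarithmic derivative. A variant treats families that are Lipschitz in total variation, such as the uniform and normal location families. It requires a condition on the loss which holds for the strongly convex losses of the class and for all $L_p$-losses with $p>1$.

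## 1. Introduction

Exact minimax estimators are rarely available. An exception occurs when the parameter is known to lie in a short interval and the loss is strictly convex. In many such problems the least favorable prior sits on the two endpoints. Theorem 3.1 of Bader and Bischoff (2003) is a general statement of this kind, and the purpose of this paper is to give it a simple proof.

The usual approach is to determine the Bayes estimator of a two-point prior and to prove, by differentiating twice, that its risk function is convex. Convexity is more than is needed. On the interval $[0,m]$ it suffices to know that

$$R(\theta,\delta)\le\Big(1-\frac{\theta}{m}\Big)R(0,\delta)+\frac{\theta}{m}\,R(m,\delta),\qquad 0\le\theta\le m. \tag{1.1}$$

Take a loss from the class of Bader and Bischoff, and densities that are continuous in $\theta$ with a uniformly bounded logarithmic derivative. For small $m$ we obtain (1.1) for all estimators at once, from a pointwise inequality whose proof takes a few lines. We need no formula for the Bayes estimator, no derivative of the risk and no second derivative of the densities. The admissible length of the interval comes out explicitly.

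One correction is unavoidable. As printed, the assumptions of Bader and Bischoff allow the densities to jump as functions of $\theta$, and in that generality their theorem is false. It fails for a uniform family with one of the losses that they list. We therefore add continuity in $\theta$, and nothing else, to their assumptions A.1–A.7.

They also claim the result for uniform distributions and, when the loss is strongly convex, without a bound on the logarithmic derivative. The latter claim is false in general as well. Our second theorem gives valid forms of both claims, for families that are Lipschitz in total variation and losses whose two branches are not too different.

Section 2 reviews earlier work. Section 3 contains the theorems, examples and counterexamples. In Section 4 we choose the prior, and in Section 5 we prove (1.1) and deduce the theorems. The proof of the main theorem consists of Lemma 4.1, Lemma 5.1 and a concluding paragraph.

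## 2. Historical remarks on two-point priors

Let $\pi_\beta$ be the prior with mass $\beta$ at the left endpoint of the parameter interval and mass $1-\beta$ at the right one. A prior is least favorable if no prior has a larger minimal Bayes risk. We are concerned with the following assertion.

**Statement 2.1.** *For some $\beta\in(0,1)$ the prior $\pi_\beta$ is least favorable and its Bayes estimators are minimax.*

For a normal mean in a short interval under squared error, this is due to Casella and Strawderman (1981) and Zinzius (1981). Zinzius introduced the convexity technique: one finds a two-point Bayes estimator with equal risks at the endpoints and shows that its risk function is convex. DasGupta (1985) found the technique independently and formulated it for multivariate parameters. Bischoff and Fieger (1992) treated the normal mean under $L_p$-loss, and Eichenauer-Herrmann and Fieger (1992) treated a class of truncated densities under convex loss. For absolute error the statement can fail, see Bischoff and Fieger (1993). A survey of the field is given by Marchand and Strawderman (2004).

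The closest earlier results are those of Bader and Bischoff (2003) and Boratyńska (2005). For the details of the latter we rely on the account that Bader and Bischoff give of its preprint. It assumes a three times continuously differentiable loss, twice differentiable densities and integrability conditions. Both papers use the convexity technique.

Two ideas are taken over from Bader and Bischoff. One is to equalize the endpoint risks by the intermediate value theorem. The other is to let the quotient $h''/|h'|$ of the loss $h$ dominate the logarithmic derivative of the densities. Our last step is the standard criterion for minimaxity of a Bayes estimator (Lehmann and Casella, 1998, Chapter 5, Theorem 1.4), whose proof we repeat. Bounding increments of the risk by total variation is also familiar. For the bounded normal mean see Montiel Olea and Zubova (2026, Lemma 1).

Our contribution is to replace convexity by (1.1) and to prove (1.1) directly. This also avoids a gap. In their Lemma 5.2, Bader and Bischoff infer that a function is convex because its second derivative is positive outside a countable set. That inference requires control of the jumps of the function and of its first derivative.

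## 3. Main results and examples

Let $P_\theta$, $0\le\theta<M$, have densities $f_\theta(x)=f(x,\theta)$ with respect to a $\sigma$-finite measure $\lambda$ on an arbitrary sample space. The parameter space is $\Theta=[0,m]$ with $0<m<M$. A general left endpoint $\theta_0$ is reduced to $0$ by translation. Estimators take values in $\Theta$ and may be randomized. For a loss function $h\colon(-M,M)\to[0,\infty)$ the risk and the Bayes risk are

$$R(\theta,\delta)=E_\theta h(\theta-\delta)=\iint h(\theta-a)\,\delta(x,da)\,f_\theta(x)\,\lambda(dx),\qquad r(\pi,\delta)=\int R(\theta,\delta)\,\pi(d\theta).$$

We recall the assumptions of Bader and Bischoff with their numbering. Of A.4 we keep only the limit relations.

**Assumptions on the loss.**

- **A.1** $h(0)=0$, and $h$ is strictly decreasing on $(-M,0]$ and strictly increasing on $[0,M)$.
- **A.2** $h$ is continuously differentiable, and away from $0$ it has a continuous second derivative $h''>0$.

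On each side of the origin, one of the following is required.

- **A.3** $h''$ is bounded below by a positive constant.
- **A.4** $h''(s)/|h'(s)|\to\infty$ and $h(s)/|h'(s)|\to0$ as $s\to0$.

**Assumptions on the densities.** For each $x$, outside a countable set of $\theta$ that may depend on $x$, the following quantities exist and are bounded by a constant independent of $x$ and $\theta$.

- **A.5** $\partial f/\partial\theta$.
- **A.6** $\partial^2f/\partial\theta^2$.
- **A.7** $(\partial f/\partial\theta)/f$ and $(\partial^2f/\partial\theta^2)/f$, with $0/0=0$.

Of A.5–A.7 we use only the first half of A.7: there is a constant $C>0$ such that, for every $x$,

$$\Big|\frac{\partial}{\partial\theta}f(x,\theta)\Big|\le Cf(x,\theta)\quad\text{for all but countably many }\theta\in(0,M). \tag{3.1}$$

**Theorem 3.1.** *Let $h$ satisfy A.1, A.2 and, on each side of the origin, A.3 or A.4. Let $f(x,\cdot)$ be continuous on $[0,M)$ for every $x$, and let (3.1) hold. Then there is an $m_0\in(0,M)$ with*

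$$h''(s)\ge2C|h'(s)|,\qquad 0<|s|\le m_0. \tag{3.2}$$

*For any such $m_0$ and all $m\in(0,m_0]$, every estimator satisfies (1.1) and Statement 2.1 holds.*

Bader and Bischoff assume in addition that the supports of $P_0$ and $P_m$ overlap. This is automatic both here and in the next theorem, which allows jumps and unbounded logarithmic derivatives. Put

$$\mu(m)=\min\{h''(s): m/4\le|s|\le m\}.$$

**Theorem 3.2.** *Let $h$ satisfy A.1, A.2 and*

$$h(-m)+h(m)=o\big(m\,\mu(m)\big)\qquad(m\to0). \tag{3.3}$$

*Suppose that, for some $C>0$, all events $B$ and all $\theta,\eta\in[0,M)$,*

$$|P_\theta(B)-P_\eta(B)|\le C|\theta-\eta|. \tag{3.4}$$

*Then for all sufficiently small $m$, every estimator satisfies (1.1) and Statement 2.1 holds.*

Since $h(0)=h'(0)=0$, condition (3.3) holds whenever A.3 holds on both sides. Condition (3.4) holds for the uniform distributions on $[\theta,\theta+w]$ or $[0,\theta+w]$, $w>0$, and for $N(\theta,1)$. It passes to samples of size $n$ with $nC$ in place of $C$.

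**Example 3.1.** For $p_1,p_2>1$ let

$$h(s)=\begin{cases}|s|^{p_1},&s\le0,\\ s^{p_2},&s>0.\end{cases} \tag{3.5}$$

Here $h''(s)/|h'(s)|=(p_i-1)/|s|$. For densities as in Theorem 3.1, Statement 2.1 therefore holds whenever $m\le(\min(p_1,p_2)-1)/(2C)$.

As $m\to0$, the quantity $\mu(m)$ is of order $m^{\max(p_1,p_2)-2}$, and $h(-m)+h(m)$ is of order $m^{\min(p_1,p_2)}$. Thus (3.3) holds exactly when $|p_1-p_2|<1$, in particular for every $L_p$-loss with $p>1$. If one branch is replaced by a Linex loss, Theorem 3.1 still applies, and in (3.3) that branch counts as having exponent $2$.

The remaining examples explain the form of the theorems and are not used in the proofs. In each of them $\pi_{1/2}$ has positive minimal Bayes risk, so the one-point priors $\pi_0$ and $\pi_1$ are not least favorable.

**Example 3.2 (continuity cannot be omitted).** Let $P_\theta$ be uniform on $[\theta,\theta+w]$, let $m<w$, and take the loss (3.5) with $p_2>p_1+1$. For each $x$ the derivatives of $f(x,\cdot)$ vanish except at two points at most. So all the assumptions printed by Bader and Bischoff hold, including the overlap condition.

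The constant estimator $0$ has maximal risk $m^{p_2}$. Any Bayes estimator $\delta$ for $\pi_\beta$, $0<\beta<1$, equals $m$ almost everywhere on $(w,w+m]$. Hence, for all small $m$,

$$R(m/2,\delta)\ge\frac{m}{2w}\Big(\frac m2\Big)^{p_1}>m^{p_2},$$

and $\delta$ is not minimax.

The same inequality holds if $p_2=p_1+1$ and $w<2^{-p_2}$, and reflection exchanges $p_1$ and $p_2$. So among the losses (3.5), condition (3.3) is also necessary for the conclusion of Theorem 3.2 to hold for all families satisfying (3.4).

**Example 3.3 (A.7 cannot be omitted under A.3).** Let $h(s)=s^2$. Let $f_\theta$ vanish on $(-1,1)$, and put

$$f_\theta(x)=\frac{e^{-\theta x}}{2x^2},\qquad f_\theta(-x)=\frac{2-e^{-\theta x}}{2x^2},\qquad x\ge1.$$

These Lebesgue densities are analytic in $\theta$ and satisfy A.5 and A.6 with the bound $1/2$. The quotients in A.7 are bounded for each fixed $x$, but not uniformly in $x$. We show that no $\pi_\beta$ is least favorable, whatever $m$ is.

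Suppose that $\pi_\beta$, $0<\beta<1$, is least favorable, with posterior mean $\delta$ and minimal Bayes risk $\rho$. Fix $\theta$. Mix $\pi_\beta$ with the point mass at $\theta$, giving the latter weight $\varepsilon$, and let $\delta^\varepsilon$ be the resulting posterior mean. Then

$$\rho\ge(1-\varepsilon)r(\pi_\beta,\delta^\varepsilon)+\varepsilon R(\theta,\delta^\varepsilon)\ge(1-\varepsilon)\rho+\varepsilon R(\theta,\delta^\varepsilon).$$

Thus $R(\theta,\delta^\varepsilon)\le\rho$, and bounded convergence as $\varepsilon\to0$ gives $R(\theta,\delta)\le\rho$ for all $\theta$. Since $\rho$ is an average of the endpoint risks, $R(0,\delta)=\rho$.

On the other hand, $\delta$ is a strictly increasing function of $f_m/f_0$. Therefore $\delta(-x)^2-\delta(x)^2\ge c:=\delta(-1)^2-\delta(1)^2>0$ for $x\ge1$. Using $1-e^{-y}\ge y/2$ on $[0,1]$, we get for $0<\theta<\min(1,m)$

$$\begin{aligned}R(\theta,\delta)-R(0,\delta)&\ge E_\theta\delta^2-E_0\delta^2-2m\theta\\&\ge c\int_1^{1/\theta}\frac{1-e^{-\theta x}}{2x^2}\,dx-2m\theta\ \ge\ \frac c4\,\theta\log\frac1\theta-2m\theta.\end{aligned}$$

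This is positive for small $\theta$, a contradiction.

**Example 3.4 (the risk need not be convex).** Let $h(s)=s^2$ and $M=1/4$. Let $f_\theta$ equal $q(\theta)$ on $[0,1)$ and $1-q(\theta)$ on $[1,2)$. Here $q$ is continuous, $q(0)=1/4$, and $q$ has slopes $1$ and $2$ alternately on the intervals $[2^{-k-1},2^{-k}]$, $k\ge2$. Assumptions A.5–A.7 hold and Theorem 3.1 applies.

For any $m$ and $\beta\in(0,1)$, the Bayes estimator takes values $d_1>d_0>0$ on $[0,1)$ and $[1,2)$, respectively. Its risk is

$$(\theta-d_0)^2+q(\theta)(d_1-d_0)(d_0+d_1-2\theta).$$

The derivative of this function jumps downwards at points arbitrarily close to $0$. So the convexity technique cannot yield Theorem 3.1 in full.

## 4. A Bayes estimator with equal risks at the boundary

**Lemma 4.1.** *Let $h$ satisfy A.1 and A.2, and let $D=\{x:f_0(x)f_m(x)>0\}$ have positive measure. Then there is a $\beta\in(0,1)$ such that $\pi_\beta$ has a Bayes estimator, and each of its Bayes estimators $\delta$ satisfies $R(0,\delta)=R(m,\delta)$.*

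*Proof.* By A.2, $h$ is strictly convex. So for $u,v\ge0$, not both zero, the function $a\mapsto uh(-a)+vh(m-a)$ has a unique minimizer $A(u,v)$ in $[0,m]$. A limit of minimizers is a minimizer, so compactness and uniqueness show that $A$ is continuous. By A.1, $A(u,0)=0$ and $A(0,v)=m$.

For $\beta\in[0,1]$ put $\delta_\beta=A(\beta f_0,(1-\beta)f_m)$ on $D$. Outside $D$ put $\delta_\beta=m$ where $f_m>0$, and $\delta_\beta=0$ elsewhere. For every $x$ the value $\delta_\beta(x)$ minimizes

$$\beta f_0(x)h(-a)+(1-\beta)f_m(x)h(m-a), \tag{4.1}$$

so $\delta_\beta$ is Bayes for $\pi_\beta$.

The difference $R(0,\delta_\beta)-R(m,\delta_\beta)$ is continuous in $\beta$ by bounded convergence. Only $D$ contributes to the two risks. Hence the difference equals $h(-m)P_0(D)>0$ at $\beta=0$ and $-h(m)P_m(D)<0$ at $\beta=1$, and it vanishes at some $\beta\in(0,1)$.

For this $\beta$ the minimizer of (4.1) is unique wherever $f_0+f_m>0$. Every Bayes estimator therefore agrees with $\delta_\beta$ almost surely under $P_0$ and $P_m$, and has the same endpoint risks. □

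## 5. The risk function of an arbitrary estimator

Throughout this section $\theta\in[0,m]$ and $t=\theta/m$.

**Lemma 5.1.** *Let $h$ and $f$ be as in Theorem 3.1, let $m_0$ satisfy (3.2), and let $m\le m_0$. Then for all $x$ and all $a\in[0,m]$,*

$$h(\theta-a)f_\theta(x)\le(1-t)\,h(-a)f_0(x)+t\,h(m-a)f_m(x). \tag{5.1}$$

*Proof.* A continuous function on an interval is nondecreasing if it has a nonnegative derivative outside a countable set (Bourbaki, 2004, Chapter I, §2). So by (3.1), $e^{C\theta}f_\theta(x)$ is nondecreasing in $\theta$ and $e^{-C\theta}f_\theta(x)$ is nonincreasing. In particular,

$$f_\theta\le e^{C(m-\theta)}f_m,\qquad f_\theta\le e^{C\theta}f_0. \tag{5.2}$$

The function $g(s)=e^{-Cs}h(s)$ is nonnegative and vanishes at $0$. It is convex on $[0,m]$, because it is continuous and, by (3.2),

$$g''=e^{-Cs}(h''-2Ch'+C^2h)\ge0\quad\text{on }(0,m].$$

If $a<\theta$, then $(\theta-a)/(m-a)\le t$, and so $g(\theta-a)\le t\,g(m-a)$. This says that

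$$h(\theta-a)\le t\,e^{-C(m-\theta)}h(m-a).$$

If $a>\theta$, then $(a-\theta)/a\le1-t$, and the same argument applied to $e^{-Cs}h(-s)$ gives

$$h(\theta-a)\le(1-t)\,e^{-C\theta}h(-a).$$

Multiply these bounds by the first and the second inequality in (5.2), respectively. The exponential factors cancel, so in either case the left side of (5.1) is at most one of the two nonnegative terms on the right. If $a=\theta$, the left side is zero. □

*Proof of Theorem 3.1.* By A.1 and A.2, $h'(s)\to h'(0)=0$ as $s\to0$. So A.3, like A.4, implies $h''(s)/|h'(s)|\to\infty$, and an $m_0$ with (3.2) exists. Let $m\le m_0$. Integrating (5.1) with respect to $\delta(x,da)\,\lambda(dx)$ gives (1.1) for every estimator $\delta$.

By (5.2), $f_0$ and $f_m$ are positive on the same set, so Lemma 4.1 applies. Take $\beta$ from that lemma and let $\delta$ be any Bayes estimator for $\pi_\beta$. Both of its endpoint risks equal $r(\pi_\beta,\delta)$. By (1.1), for every prior $\pi$ and every estimator $\delta'$,

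$$r(\pi,\delta)\le\sup_\theta R(\theta,\delta)=r(\pi_\beta,\delta)\le r(\pi_\beta,\delta')\le\sup_\theta R(\theta,\delta'). \tag{5.3}$$

Thus $\pi_\beta$ is least favorable and $\delta$ is minimax. □

*Proof of Theorem 3.2.* By (3.3), all sufficiently small $m$ satisfy $Cm<1$ and

$$32\,C\,\big(h(-m)+h(m)\big)\le m\,\mu(m). \tag{5.4}$$

By (3.4) and $Cm<1$, the measures $P_0$ and $P_m$ are not mutually singular, so Lemma 4.1 applies. In view of (5.3) it remains to prove (1.1).

Fix $a\in[0,m]$. By A.2, $h'$ is an indefinite integral of $h''$. Integration by parts on $[0,\theta]$ and $[\theta,m]$ gives the classical remainder formula for linear interpolation:

$$(1-t)h(-a)+t\,h(m-a)-h(\theta-a)=\int_0^m\min\{(1-t)s,\ t(m-s)\}\,h''(s-a)\,ds.$$

The minimum is at least $t(1-t)\min\{s,m-s\}$. One of the intervals $[0,m/4]$ and $[3m/4,m]$ has distance at least $m/4$ from $a$. On that interval $h''(s-a)\ge\mu(m)$, and $\min\{s,m-s\}$ has integral $m^2/32$. So the remainder is at least $t(1-t)m^2\mu(m)/32$, and every estimator satisfies

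$$R(\theta,\delta)\le(1-t)E_\theta h(-\delta)+t\,E_\theta h(m-\delta)-t(1-t)\frac{m^2\mu(m)}{32}.$$

Since $0\le h(-a)\le h(-m)$ and $0\le h(m-a)\le h(m)$, condition (3.4) yields

$$E_\theta h(-\delta)\le R(0,\delta)+Ctm\,h(-m),\qquad E_\theta h(m-\delta)\le R(m,\delta)+C(1-t)m\,h(m).$$

After substitution, the two error terms add up to $t(1-t)Cm\,(h(-m)+h(m))$. By (5.4) this does not exceed the term subtracted above, and (1.1) follows. □
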